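# Detours: Lower Bounds for Clustered Federated Learning with Polyak–Łojasiewicz Clients and Data Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Federated Learning (CFL) lets similar clients average out each other's gradient noise. Li et al. analyze their CFL system, Fielding, for clients with $L$-smooth, $\mu$-Polyak–Łojasiewicz (PL) objectives. The objectives in a cluster differ by at most $\theta\Delta$, and a drift event changes each objective by at most $\theta\delta$. In their bound, the cost of heterogeneity shrinks as more clients are sampled. We show that this bound fails under the stated assumptions, and we find what replaces it.

For randomized gradient-based algorithms, in high dimension and for large $\kappa=L/\mu$, we determine the optimal worst-case error up to a constant factor and an additive $O(\theta(\Delta+\delta))$. Under drift, it is the smaller of two errors: that of training on one client per cluster, and that of pooling gradients, which includes a term $\kappa\theta\Delta$ however many clients are pooled. Without drift, if each client supplies at most $n\ll\kappa$ exact gradients, the optimal error is $\Theta(\kappa\theta\Delta/n)$, even with exponentially many clients. Both lower bounds hold when all clients in a cluster have the same unique minimizer.

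## 1 Introduction

In Federated Learning (FL), a coordinator trains a model from gradients that clients compute on their own data. One model may fit a diverse population poorly, so Clustered FL (CFL) keeps a model for each group of similar clients. When client data drifts, the groups and the models must both follow it.

Fielding (Li et al., 2024) does this by clustering lightweight client representations. Its analysis makes a distinctive pair of assumptions. The PL condition is imposed on *each client*, and similarity means closeness of *objective values*. With $K$ clusters, $M$ sampled clients per round, $R$ rounds per drift event and gradient variance $\sigma^2$, their Theorem 1 bounds the excess loss at event $t$, for any step size $\eta\le1/L$, by

$$
(1-\eta\mu)^{tR}\,(\text{initial gap})+\frac{L\eta}{2\mu}\left(\frac{\sigma^2+8L\theta\Delta}{M/K}+3\theta(\Delta+\delta)(1-\eta\mu)^R\right).\tag{1}
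$$

This raises two questions: **whether many clients can average heterogeneity away**, and **how well any algorithm can track drift**.

The first question arises because (1) treats heterogeneity as sampling noise. That is justified when the average objective of a cluster is PL, as it is for strongly convex clients. But an average of PL functions need not be PL. One might hope that this costs only $O(\theta\Delta)$, since the average is within $\theta\Delta$ of a PL function.

The second question concerns the purpose of clustering. A coordinator could train each cluster's model on one member and give it to the rest, losing $O(\theta\Delta)$. Involving more members is worthwhile only if it improves on this.

In this work, we answer both questions with one family of hard instances. Our lower bounds cover all randomized algorithms that use stochastic gradients. They require high dimension and a condition number above an absolute constant.

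- **Without drift**, suppose each client answers at most $n$ queries. With many clients, the optimal error is of order
$$\min\Big\{\kappa\theta\Delta,\ \frac{\kappa\theta\Delta}{n}+\sqrt{\frac{\kappa\theta\Delta\sigma^2}{\mu n}}\Big\},$$
up to an additive $O(\theta\Delta)$ (Theorem 1). This floor depends on the work done by each client, and adding clients does not lower it.
- **With drift**, the better of single-client training and gradient pooling is optimal, up to a constant factor and an additive $O(\theta(\Delta+\delta))$ (Theorem 2). To this accuracy, pooling can help only when the single-client error exceeds $\kappa\theta\Delta$. That threshold is $\kappa$ times the difference between the clients' objectives.

As a consequence, (1) does not hold for PL clients (Corollary 3).

## 2 Detours

We first explain the ideas behind the hard instances. We then give the model, an algorithm that matches the lower bound, and the theorems.

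### 2.1 Motivation and design choices

Lower bounds in optimization often use a chain of hidden directions, where finding one direction makes the next visible. A hard PL function with gap $E$ has about $\kappa$ links, each worth $E/\kappa$.

*A common chain is easy to share, and separate chains are too different.* If all clients have the same chain, they can pool their samples on each link. If each has its own chain, their objectives differ by about $E$, which exceeds $\theta\Delta$.

**Design choice: put a client-specific detour before each shared link.** A client's gradient shows the next shared link only after that client has crossed $m\approx\kappa\theta\Delta/E$ links of its own. Other clients have independent detours, so they cannot help. A gate keeps at most one detour switched on at any point of $\mathbb R^d$. The objectives therefore differ by only $O(mE/\kappa)$.

*With many clients, one of them gets lucky.* The usual hard oracle reveals a whole link with small probability. Among enough clients, some client would cross a short detour quickly.

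**Design choice: split each link into $q$ directions.** A query reveals one direction, and the next link appears only after a constant fraction of them are found. The variance bound allows $q\approx1+\sigma^2/(\mu E)$, and each link then costs $\Omega(q)$ queries.

*Drift cannot create a hard function in one step.* Each event may change an objective by only $\theta\delta$.

**Design choice: grow the instance by rescaling.** Our function is a quadratic minus a compactly supported term. Rescaling preserves the smoothness and PL constants, so the function can grow out of the quadratic in $O(E/(\theta\delta))$ events. The algorithm has only those events in which to follow the chain.

### 2.2 Model overview

There are $N$ clients and drift events $t=0,\dots,T$. At event $t$, client $i$ has an objective $f^{(i)}_t:\mathbb R^d\to\mathbb R$ and a representation $r^{(i)}_t$ in a metric space with distance $\rho$. These are fixed in advance. The coordinator knows the problem parameters and sees all current representations.

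Each event has $R$ rounds. In a round, the coordinator selects at most $M$ distinct clients by any rule. Each selected client makes at most $H$ queries to its stochastic gradient oracle. A query may depend on a shared random seed, on everything from earlier rounds, and on that client's own answers in the current round.

At the end of event $t$, the algorithm gives each client a model $x_t^{(i)}$. We write

$$
\mathrm{gap}^{(i)}_t(x)=f^{(i)}_t(x)-\min f^{(i)}_t,\qquad \mathrm{Err}_t=\frac1N\sum_i\mathrm{gap}^{(i)}_t(x^{(i)}_t).
$$

Our lower bounds allow $N$ different models, while our algorithm uses at most $K$.

Li et al. compare with the best common model of each cluster instead. For clusters of diameter $O(\Delta)$, the two measures differ by $O(\theta\Delta)$. They coincide when the clients of each cluster share a minimizer.

### 2.3 Algorithmic framework

Assume that $\delta>0$, that $M\le N$, and that $K$ divides $M$ and $N$. Let $B=M/K$.

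> **Algorithm 1: CFL with drift for PL clients.** The inputs are a step size $\eta$ and a mode, *solo* or *pooled*. Let $U=\max\{1,\lceil\Delta/\delta\rceil\}$. All clients start with the model $0$. At each event $t$:
>
> 1. If $U$ divides $t$, choose $K$ leaders by farthest-first traversal of the representations, and assign each client to its nearest leader. Each new cluster copies the current model of a uniformly random member.
> 2. For $R$ rounds, in each cluster $C_k$:
>    - *Solo:* the leader makes $H$ SGD steps on the cluster model.
>    - *Pooled:* $\min\{B,|C_k|\}$ members each make $H$ queries at the cluster model. The coordinator makes one SGD step with the average answer.

The algorithm follows the outline of Fielding, with two changes to re-clustering. It copies a model instead of averaging models, which removes the need for convexity. It also re-clusters only once every $U$ events, so the amortized increase in loss is $O(\theta\delta)$ per event.

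### 2.4 Convergence

We use the assumptions of Li et al.

**Assumption 1.** For all clients $i,i'$, events $t,t'$ and points $x$:

- (a) $f^{(i)}_t$ is $L$-smooth, has a minimizer, and satisfies $\|\nabla f^{(i)}_t(x)\|^2\ge2\mu\,\mathrm{gap}^{(i)}_t(x)$.
- (b) Each query uses fresh randomness and returns an unbiased gradient with variance at most $\sigma^2$.
- (c) $|f^{(i)}_t(x)-f^{(i')}_{t'}(x)|\le\theta\rho(r^{(i)}_t,r^{(i')}_{t'})$.
- (d) $\rho(r^{(i)}_t,r^{(i)}_{t+1})\le\delta$.
- (e) At each event, the representations can be partitioned into $K$ sets of diameter at most $\Delta$.

Li et al. state (c) for $t=t'$, and their proof also uses it across events.

Below, $c$ and $C$ denote positive absolute constants. Define

$$
\mathcal T(\varepsilon,V)=\kappa\varepsilon+\sqrt{\kappa\varepsilon V/\mu},\qquad \Lambda(E)=\kappa\Big(1+\frac{\sigma^2}{\mu E}\Big).
$$

Up to a constant, $\mathcal T(\varepsilon,V)$ bounds the long-run error of tuned SGD with variance $V$ when the objective changes by $\varepsilon$ per step.

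**Theorem 1 (no drift).** *Consider Assumption 1 with $K=1$, $\delta=0$ and $\Delta>0$. Suppose each client answers at most $n$ queries during the whole run. Let*

$$\mathcal F_n=\min\{\kappa\theta\Delta,\ \mathcal T(\theta\Delta/n,\sigma^2)\}.$$

1. *Given enough clients and rounds, depending on the parameters and the initial gap but not on $d$, some algorithm has expected error at most $C(\mathcal F_n+\theta\Delta)$.*
2. *Suppose $\mathcal F_n\ge C\theta\Delta$ and $d\ge C\Lambda\log(\Lambda Q)$, where $\Lambda=\Lambda(\mathcal F_n)$. For every $N$ and every algorithm making at most $Q$ queries in total, there is an instance on which its expected error is at least $c\mathcal F_n$. In this instance, all clients have the same unique minimizer, and their gaps at $0$ are at most $\mathcal F_n$.*

Part 2 allows $Q$ to be exponential in $d/\Lambda$. The next theorem places no limit on how often a client is selected.

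**Theorem 2 (drift).** *Consider Assumption 1 with $\delta>0$, $M\le N$, and $K$ dividing $M$ and $N$. Let $\mathcal E=\min\{\mathcal E_{\rm solo},\mathcal E_{\rm pool}\}$, where*

$$
\mathcal E_{\rm solo}=\mathcal T\Big(\frac{\theta\delta}{RH},\sigma^2\Big),\qquad
\mathcal E_{\rm pool}=\kappa\theta\Delta+\mathcal T\Big(\frac{\theta\delta}{R},\frac{\sigma^2}{HM/K}\Big).
$$

1. *With a suitable mode and step size, Algorithm 1 satisfies, at every event $t$,*
$$\mathbb E\,\mathrm{Err}_t\le(1-\eta\mu)^{(t+1)R}\,\frac1N\sum_i\mathrm{gap}^{(i)}_0(0)+20\,\mathcal E+16\,\theta(\Delta+\delta).$$
2. *Suppose $\kappa\ge C$, $\mathcal E\ge C\theta\delta$, $T\ge\mathcal E/(\theta\delta)$ and $d\ge C\Lambda\log(\Lambda Q)$, where $\Lambda=\Lambda(\mathcal E)$ and $Q=RMH\mathcal E/(\theta\delta)$. For every algorithm, there is an instance with $\mathbb E\,\mathrm{Err}_T\ge c\,\mathcal E$. In this instance, $0$ minimizes every initial objective. The clusters in Assumption 1(e) never change, and at each event the clients of a cluster have the same unique minimizer.*

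Intuitively, at error $E$ the PL condition guarantees a squared gradient norm of about $\mu E$. The gradients of two clients in a cluster can differ by about $L\theta\Delta$ in squared norm. These quantities meet at $E\approx\kappa\theta\Delta$. Well above this level, the clients agree on a descent direction. Well below it, there is room for detours. The proofs are in Appendices A and B.

## 3 Evaluation

We now compare these results analytically with the guarantee for Fielding.

**Corollary 3.** *Let $\kappa$ be a sufficiently large integer, and let $K=1$ and $\Delta>0$.*

1. *For every $\eta\in(0,1/L]$, there are $R,M,N,d$ and an instance satisfying Assumption 1 with $\sigma=\delta=0$ on which the algorithm analyzed by Li et al. violates (1).*
2. *There are parameters with $H=1$ for which every algorithm of Section 2.2 has worst-case expected error $\Omega(\kappa)$ times the value of (1) at $\eta=1/L$.*

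*Proof.* For part 1, the analyzed algorithm samples clients uniformly with replacement and takes one gradient from each. Suppose it makes $Q$ queries up to the end of event $t=1$. If $N\ge2Q^2$, no client is sampled twice with probability at least $3/4$. Conditioned on this event, it is an algorithm with $n=1$. For large $d$, Theorem 1 gives an instance with initial gap at most $\kappa\theta\Delta$ and expected error at least $\frac34c\kappa\theta\Delta$. This holds for all $R$ and $M$, whereas (1) tends to $0$ as $R,M\to\infty$.

For part 2, take $\mu=1$, $\delta=\Delta$, $R=\kappa$, $N=M=\kappa^2$ and $\sigma^2=\kappa^2\theta\Delta$. Then $\mathcal E\ge\kappa\theta\Delta$, and Theorem 2 applies for large $T$ and $d$. Its instance has initial gap $0$, so (1) is $O(\theta\Delta)$. ∎

**Where the analysis needs more than PL.** The proof of (1) applies an SGD bound to the average objective of a cluster, which requires that average to be PL. It also uses convexity when it averages models. Part 2 shows that changing the algorithm cannot recover (1) under Assumption 1.

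**Work per client.** Let the target error satisfy $C\theta\Delta\le E\le c\kappa\theta\Delta$. In the setting of Theorem 1, the necessary and sufficient budget per client is

$$n=\Theta\Big(\frac{\kappa\theta\Delta}{E}\Big(1+\frac{\sigma^2}{\mu E}\Big)\Big).$$

Suppose, for example, that gradients are exact and each client joins only one round. Then $H\le c\kappa$ local steps lower the attainable error by a factor of order $H$.

**Participation.** If $C\theta(\Delta+\delta)\le\mathcal E_{\rm solo}\le\kappa\theta\Delta$, then under the conditions of Theorem 2, one active client per cluster is optimal up to a constant factor. This remains true when all $N$ clients may participate in every round.

## 4 Related works

**Lower bounds under the PL condition.** For a single function, Yue et al. (2023) prove a deterministic lower bound linear in $\kappa$. Masiha et al. (2026) and Ou and Wang (2026) prove the stochastic lower bound $\Omega(\kappa\sigma^2/(\mu E))$ for randomized algorithms. These are the closest results to ours. They bound the total number of queries, which many clients could share, whereas we bound the work that one client must do alone. Bai et al. (2024) treat finite sums whose *average* is PL. Sums of PL functions are known not to be PL in general; see Fang et al. (2025, Appendix F.1).

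**Limits of collaboration.** Woodworth et al. (2021) show that the better of single-machine and minibatch accelerated SGD is optimal, up to logarithms, for identical convex objectives. Novoselov et al. (2026) give analogues under interpolation. Theorem 2 has the same form, with the additional term $\kappa\theta\Delta$. In personalized FL, Even et al. (2022) and Chen et al. (2023) obtain thresholds for collaboration from differences between the clients' optima. Our threshold persists when the optima are equal.

**Drift and approximate objectives.** Besbes et al. (2015) give minimax rates for convex losses whose variation is measured in the supremum norm. Madden et al. (2021) bound the tracking error for strongly convex functions, and Kim et al. (2022) give upper bounds under the PL condition. Dorn et al. (2026) prove a statistical lower bound for drifting clients. Singer and Vondrák (2015) and Jin et al. (2018) prove hardness for functions that are uniformly close to well-behaved ones. In our setting, every function that the algorithm queries is itself smooth and PL.

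**Techniques we borrow.** We use the nonconvex chains of Carmon et al. (2020), random rotations as in Woodworth and Srebro (2016), and the idea of Arjevani et al. (2023) of placing all noise on the next link. Yue et al. (2023) also use a separable nonconvex term in a PL chain. Links that require several discoveries have precedents in Woodworth and Srebro (2016) and Tyurin (2025). Our upper bounds combine the standard analysis of biased SGD (Ajalloeian and Stich, 2020) with an inequality from Li et al. To our knowledge, the gated detours and the resulting dependence on $\Delta$ are new.

## 5 Conclusion

We determined how far the guarantee for Fielding can be taken under its stated assumptions, in high dimension and for large $\kappa$. In the worst case, heterogeneity among PL clients cannot be averaged away. Reaching an error well below $\kappa\theta\Delta$ requires sustained work on individual clients.

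**Limitations.** Our bounds leave an additive $O(\theta(\Delta+\delta))$ undetermined, and we have not optimized the constants. The oracle returns gradients only. The hard objectives are nonconvex, and their representations carry only distance information. Better rates may be possible with convexity or with more structure, such as label shift over a few classes. Our results do not bear on the experiments of Li et al.

## A Proof of the lower bounds

We construct the objectives, check Assumption 1, and bound the progress of an arbitrary algorithm. We then choose the parameters for each theorem. The constant $C$ may change between occurrences, while numbered constants are fixed. All constants are absolute.

### A.1 The objectives

Let $S(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. Its derivative is Lipschitz and lies in $[0,3/2]$. Set $\tau=1/16$ and

$$\varphi(z)=S(z+\tfrac12),\qquad\psi(u)=S(4u-2),\qquad\chi(y)=S(8y-1).$$

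Thus $\psi$ rises from $0$ to $1$ on $[\frac12,\frac34]$ with $\psi'\le6$, and $\chi$ does so on $[\frac18,\frac14]$ with $\chi'\le12$. For a width $w\ge1$, define

$$
\omega_w(z)=\int_{-\infty}^z\max\big\{0,\min\{2(u-\tau),\,w,\,4w-2(u-\tau)\}\big\}\,du,\qquad v_w(z)=\frac{z^2}2-\omega_w(z).
$$

Then $0\le\omega_w\le\frac32w^2$, and $\omega_w=0$ on $(-\infty,\tau]$. We have $v_w'(z)=\max\{2\tau-z,\,z-w\}$ on $[\tau,w]$, and $z-w\le v_w'(z)\le z$ everywhere. These formulas give:

- **(V1)** If $z\le3w/4$, then $v_w'(z)-\varphi'(z)\le\min\{z,-1/8\}$. For $|z|\le1/4$, this uses $\varphi'(z)\ge9/8$.
- **(V2)** If $w/2\le z\le3w/4$, then $v_w'(z)\le-w/4$.
- **(V3)** If $z\ge3w/4$, then $\varphi'(z)=0$ and $|v_w'(z)|\ge|z-w|$.
- **(V4)** $\min v_w=v_w(w)=-w^2/4+\tau w\le-3w^2/16$, and $v_w\ge0$ on $(-\infty,\tau]$.

Fix integers $J\ge2$, $m\ge0$ and $q\ge1$, and let

$$\ell=40\sqrt{m+1},\qquad A=Jq\ell^2.$$

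We use coordinates $z_{s,b,j}$ with $s\in[J]$, $b\in[m+1]$ and $j\in[q]$. The $q$ coordinates with a given $(s,b)$ form a *block* of *stage* $s$. Blocks with $b\le m$ are *local* and have width $w_b=1$; they form the detour. The block with $b=m+1$ is *shared* and has width $w_b=\ell$. Define

$$
Y_{s,b}=\frac1q\sum_j\psi(z_{s,b,j}/w_b),\qquad\Phi_{s,b}=\sum_j\varphi(z_{s,b,j}),\qquad Y_{s,0}=1,\qquad Y_s=Y_{s,m+1}.
$$

The gate $\gamma_s$ and the detour term $P_s$ are

$$
D_s=\sum_{s'<s}(1-Y_{s'}),\qquad\gamma_s=\big(1-\chi(D_s)\big)\big(1-\chi(Y_s/2)\big),
$$

$$
P_s=\sum_{b=1}^m\sum_j\omega_1(z_{s,b,j})+\sum_{b=1}^{m+1}\chi(Y_{s,b-1})\,\Phi_{s,b}.
$$

Finally, let

$$
\Omega=\sum_{s=1}^J\Big(\sum_j\omega_\ell(z_{s,m+1,j})+\chi(Y_s)\,\Phi_{s,m+1}+\gamma_sP_s\Big).
$$

The gates depend only on shared coordinates. On the support of $\gamma_s$, we have $D_s\le1/4$ and $Y_s\le1/2$. The latter gives $D_{s'}\ge1/2$ for every $s'>s$, so **the gates have disjoint supports**. Moreover,

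$$0\le P_s\le\tfrac52(m+1)q=q\ell^2/640.\tag{2}$$

**Lemma 4.** *We have $0\le\Omega\le2A$ and $\|\nabla\Omega\|\le C_1\sqrt A$, and $\nabla\Omega$ is $C_1$-Lipschitz. The gradients of $\gamma_s$ and $\chi(Y_{s,b})$ have norm at most $C/\sqrt q$.*

*Proof.* By (2), $0\le\Omega\le\frac32A+Jq+q\ell^2/640\le2A$.

Say that a function has *type* $(p,\lambda)$ if its absolute value is at most $Cp$, its gradient has norm at most $Cp/\lambda$, and its gradient is $Cp/\lambda^2$-Lipschitz. We use two rules:

- A product of types $(p,\lambda)$ and $(p',\lambda)$ has type $(pp',\lambda)$.
- A sum of $\nu$ functions of type $(p,\lambda)$ has type $(\nu p,\sqrt\nu\lambda)$, provided each coordinate appears in at most three of them.

The functions $\chi(Y_{s,b})$ have type $(1,\sqrt q)$. The functions $\Phi_{s,b}$ and $\sum_j\omega_1(z_{s,b,j})$ have type $(q,\sqrt q)$. Hence $P_s$ has type $(q\ell^2,\ell\sqrt q)$.

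The function $D_s$ is nonnegative and separable, with a $C/(q\ell^2)$-Lipschitz gradient. Therefore $\|\nabla D_s\|^2\le CD_s/(q\ell^2)$. Since $\chi(D_s)$ is constant where $D_s\ge1/4$, it has type $(1,\ell\sqrt q)$. So does $\chi(Y_s/2)$, and hence so does $\gamma_s$.

Thus $\gamma_sP_s$ has type $(q\ell^2,\ell\sqrt q)$. The supports are disjoint, so $\sum_s\gamma_sP_s$ has the same type. The other two sums in $\Omega$ have types $(A,\sqrt A)$ and $(Jq,\sqrt{Jq})$. Adding the three bounds proves the lemma. ∎

To embed $\Omega$ in $\mathbb R^d$, take orthonormal vectors $u_{s,b,j}$ and put $z_{s,b,j}=\langle u_{s,b,j},x\rangle$. Let $\bar r=(C_1+4)\sqrt A$, and define

$$
\beta(x)=1-S(\|x\|/\bar r-1),\qquad h(x)=\tfrac12\|x\|^2-\beta(x)\,\Omega(z),\qquad x^*=\ell\sum_{s,j}u_{s,m+1,j}.
$$

The cutoff $\beta$ equals $1$ for $\|x\|\le\bar r$ and $0$ for $\|x\|\ge2\bar r$. It has type $(1,\sqrt A)$, so $h$ is $L_0$-smooth for an absolute constant $L_0\ge1$. We also have

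$$\|\nabla h(x)-x\|\le C_1\sqrt A+3A/\bar r\le(C_1+1)\sqrt A,\qquad\|x^*\|=\sqrt A.\tag{3}$$

The next lemma shows that the gates create no spurious stationary points.

**Lemma 5.** *The point $x^*$ is the unique minimizer of $h$, and $h$ is PL with constant at least $L_0/(C_0J(m+1))$.*

*Proof.* We show that $\nabla h(x^*)=0$ and that, for all $x$,

$$\|x-x^*\|\le C\ell\sqrt J\,\|\nabla h(x)\|.\tag{4}$$

Since $h$ is coercive, $x^*$ is then its unique minimizer. The PL bound follows from (4) and $h(x)-h(x^*)\le\frac{L_0}2\|x-x^*\|^2$.

By (3), $\|x-x^*\|\le\|\nabla h(x)\|+(C_1+2)\sqrt A$. So (4) holds whenever

$$\|\nabla h(x)\|^2\ge q/512.\tag{5}$$

If $\|x\|\ge\bar r$, then (3) gives $\|\nabla h(x)\|\ge3\sqrt A$, which implies (5). Assume from now on that $\|x\|<\bar r$, so $\beta=1$ near $x$. For a coordinate $a$, write $\partial_ah=\langle u_a,\nabla h(x)\rangle=z_a-\partial_a\Omega$.

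Call a coordinate *low* if it is less than $3/4$ of its width. Block $(s,b)$ has at least $q(1-Y_{s,b})$ low coordinates. Call block $(s,b)$ *pushed* if at least one of the following holds:

- $\gamma_s=1$ and $Y_{s,b-1}\ge1/4$;
- the block is shared and $Y_s\ge1/4$.

**Bounding one partial derivative.** We claim that $\partial_ah\le-1/8$ for every low coordinate $a$ of a pushed block.

Apart from the gates, every factor in $\Omega$ is nonnegative and nondecreasing in each coordinate. The gates do not depend on local coordinates. So for local $a$ we have $\partial_ah\le v_1'(z_a)-\varphi'(z_a)$, and (V1) applies. For shared $a$,

$$\partial_ah\le v_\ell'(z_a)-\varphi'(z_a)+\sum_{s'}P_{s'}|\partial_a\gamma_{s'}|.$$

If $z_a<\ell/2$, the sum vanishes and (V1) applies. Otherwise, at most one of its terms is nonzero, and $|\partial_a\gamma_{s'}|\le12\cdot6/(q\ell)$. By (2), the sum is at most $72\ell/640<\ell/8$. Then (V2) gives $\partial_ah\le-\ell/8$, which proves the claim.

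**Counting low coordinates.** Let $s$ be the first stage with $Y_s<1/4$, or let $s=J+1$ if there is none. All shared blocks before stage $s$ are pushed.

*Case 1: $D_s\ge1/8$.* These blocks contain at least $qD_s\ge q/8$ low coordinates, which gives (5).

*Case 2: $D_s<1/8$ and $s\le J$.* Here $\gamma_s=1$. Let $b$ be the first index with $Y_{s,b}<1/4$. Block $(s,b)$ is pushed and has at least $3q/4$ low coordinates, which gives (5).

*Case 3: $D_s<1/8$ and $s=J+1$.* Every $Y_{s'}$ exceeds $7/8$. Near $x$, all gates vanish and

$$h=\tfrac12\|x_\perp\|^2+\sum_{a\text{ shared}}\big(v_\ell(z_a)-\varphi(z_a)\big),$$

where $x_\perp$ is the component of $x$ orthogonal to the shared vectors. By (V1) and (V3), $|z_a-\ell|\le9\ell\,|\partial_ah|$ for every shared $a$. This gives (4). The point $x^*$ falls under this case, and the formula shows that $\nabla h(x^*)=0$. ∎

**Lemma 6.** *Suppose that $\|x\|\ge2\bar r$, or that at least $J/2$ shared blocks have all coordinates at most $\tau$. Then $h(x)-h(x^*)\ge A/12$.*

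*Proof.* We have $h(x^*)=Jq(v_\ell(\ell)-1)\le-3A/16$. In the first case, $h(x)\ge0$. In the second case, (2) gives

$$h(x)\ge\sum_{a\text{ shared}}v_\ell(z_a)-Jq-\frac{q\ell^2}{640}.$$

By (V4), $h(x)-h(x^*)\ge\frac{Jq}2\cdot\frac{3\ell^2}{16}-\frac{q\ell^2}{640}\ge A/12$. ∎

### A.2 The oracle and rescaling

Suppose that $\|x\|<2\bar r$ and $\gamma_s>0$ for some $s$, which is then unique. Let $b$ be the largest index in $[m+1]$ with $Y_{s,b-1}>1/8$. We call $(s,b)$ the *target* of $x$. The oracle draws $j\in[q]$ uniformly and returns the gradient at $x$ of

$$h-\beta\,\gamma_s\,\chi(Y_{s,b-1})\big(q\varphi(z_{s,b,j})-\Phi_{s,b}\big),\tag{6}$$

with $s,b,j$ held fixed. In other words, it replaces $\Phi_{s,b}$ by $q\varphi(z_{s,b,j})$ inside $P_s$. If $x$ has no target, the oracle returns $\nabla h(x)$.

The last factor in (6) averages to the zero function over $j$, so the oracle is unbiased. This factor has absolute value at most $q$ and gradient norm at most $3q$, and it vanishes when $q=1$. Its coefficient lies in $[0,1]$ and has gradient norm at most $C/\sqrt q$. Hence the squared error of the oracle is always at most $Cq(q-1)$.

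For $E>0$, define $\lambda>0$ by $E=(L/L_0)\lambda^2A$. Let

$$F_E(x)=\frac L{L_0}\lambda^2h(x/\lambda),\qquad F_0(x)=\frac L{2L_0}\|x\|^2.$$

The oracle for $F_E$ is $(L/L_0)\lambda$ times the oracle for $h$ at $x/\lambda$. The oracle for $F_0$ is exact. We may assume $C_0\ge L_0$.

**Lemma 7.** *There are constants $C_2,C_3\ge1$ with the following property. If*

$$\kappa/(2C_0)\le J(m+1)\le\kappa/C_0,\tag{7}$$

*then for all $E,E'\ge0$:*

1. *$F_E$ is $L$-smooth and $\mu$-PL. Its minimizer is unique and does not depend on the local vectors. Its gap at $0$ is at most $2E$.*
2. *Changing the vectors $u_{s,b,j}$ changes $F_E$ by at most $2E$ at every point. Changing only local vectors changes it by at most $E/J$.*
3. *The oracle for $F_E$ is unbiased and has variance at most $C_2\mu E(q-1)$.*
4. *$|F_E(x)-F_{E'}(x)|\le C_3|E-E'|$ for all $x$.*

*Proof.* Rescaling multiplies the smoothness and PL constants of $h$ by $L/L_0$. Lemma 5 and (7) then give the claims about smoothness, PL and the minimizer. For $F_0$, use $\kappa\ge C_0\ge L_0$. Both bounds $2E$ follow from $0\le\beta\Omega\le2A$. Local vectors enter only through the terms $P_s$, and at most one gate is nonzero, so (2) gives the bound $E/J$.

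For part 3, the variance is at most

$$C\Big(\frac L{L_0}\Big)^2\lambda^2q(q-1)\le\frac{CLE(q-1)}{J(m+1)},$$

and (7) applies.

For part 4, write $\tilde\Omega=\beta\Omega$ and $y=x/\lambda$. The derivative of $\lambda^2\tilde\Omega(x/\lambda)$ with respect to $\lambda^2$ is $\tilde\Omega(y)-\frac12\langle y,\nabla\tilde\Omega(y)\rangle$. It vanishes for $\|y\|\ge2\bar r$. Elsewhere, by (3), its absolute value is at most $2A+\bar r(C_1+1)\sqrt A\le C_3A$. Finally, $F_E\to F_0$ uniformly as $E\to0$. ∎

### A.3 Progress of an arbitrary algorithm

Split the clients into $K$ equal *groups*. Fix two orthogonal subspaces of $\mathbb R^d$, each of dimension $\lfloor d/2\rfloor$. Each group draws its shared vectors as a uniformly random orthonormal frame in the first subspace. Each client draws its local vectors as a uniformly random orthonormal frame in the second. All frames are independent.

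Let $h^{(i)}$ be the resulting function of client $i$. If $m=0$, the clients of a group have the same function. The scale $E$ in each round is known to the algorithm, so we treat a query to $F_E$ with $E>0$ as a query to $h^{(i)}$.

We compare the true run with a *simulation* that keeps a set of *revealed* vectors, initially empty. A block is *open* when all its vectors are revealed. In each round, every selected client works on its own copy of the set, and the copies are merged when the round ends. A query $x$ is answered as follows.

1. Compute the target of $x$, treating unrevealed vectors as zero.
2. If there is a target $(s,b)$, draw $j$ and reveal the vector $u_{s,b,j}$ of this client's function.
3. Return the oracle's formula for this target and index, or for no target, again treating unrevealed vectors as zero.

After each answer and each merge, every block with more than $q/8$ revealed vectors is revealed completely. Thus a block opens only after more than $q/8$ queries have targeted it.

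**Lemma 8.** *Run the simulation for $W$ rounds with at most $Q'$ queries. Let $e_k$ be the number of open shared blocks of group $k$. No vector in that group's shared blocks $e_k+2,\dots,J$ is revealed, and:*

1. *$\sum_ke_k\le8Q'/q$.*
2. *$e_k\le W(2+8H/q)$.*
3. *If $m\ge1$, then $e_k\le8WH/q$.*
4. *If $m\ge1$ and every client answers at most $mq/8$ queries, then $e_k=0$.*

*Proof.* We first show that blocks open in order. Suppose a query by client $i$ has target $(s,b)$. We claim that the shared blocks $1,\dots,s-1$ and the client's local blocks $(s,1),\dots,(s,b-1)$ are already open in its copy.

Unrevealed vectors count as zero, so any block with $Y>1/8$ has more than $q/8$ revealed vectors and is open. The condition $\gamma_s>0$ gives $D_s<1/4$, so $Y_{s'}>3/4$ for all $s'<s$. This handles the shared blocks. If $b\ge2$, then $Y_{s,b-1}>1/8$, so block $(s,b-1)$ is open. Client $i$ must have targeted it earlier, and induction on $b$ proves the claim.

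The open shared blocks therefore form a prefix, and only the next shared block can be partly revealed. Parts 1 and 4 follow by counting more than $q/8$ queries for each block that has to open.

For part 2, suppose $e$ shared blocks are open when a round starts. A client that targets shared block $e+2+p$ in this round has opened blocks $e+2,\dots,e+1+p$ alone. Hence $p\le8H/q$.

For part 3, divide each round into $H$ steps, with a client's successive queries in successive steps. Let $t_s$ be the first step at which shared block $s$ of the group is targeted, and let $t_0=0$. The client making this query has targeted its local block $(s,1)$ in more than $q/8$ earlier steps. If $s\ge2$, shared block $s-1$ was already open in its copy at each of those steps. So they all come after $t_{s-1}$. Thus $t_s>t_{s-1}+q/8$, while the run has only $WH$ steps. ∎

We now transfer these bounds to the true run.

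**Lemma 9.** *Assume (7) and $d\ge C\kappa q\log(\kappa qQ)$. Consider an algorithm making at most $Q$ queries. Suppose that, in every simulated run, at least half of the groups end with $e_k+1\le J/2$. Then for some fixed choice of frames, the outputs $x^{(i)}$ of the true run satisfy*

$$\mathbb E\,\frac1N\sum_i\big(h^{(i)}(x^{(i)})-\min h^{(i)}\big)\ge A/48.$$

*Proof.* Couple the two runs by using the same frames, seed and indices $j$. Call a query or output $x$ of client $i$ *lucky* if $\|x\|<2\bar r$ and $|\langle u,x\rangle|>\tau$ for some vector $u$ of $h^{(i)}$ that is not yet revealed. For a query, this refers to the client's copy of the revealed set. For an output, it refers to the final merged set.

**The runs agree until a lucky query.** If $\|x\|\ge2\bar r$, both answers are $x$. Otherwise, suppose all unrevealed coordinates have absolute value at most $\tau$. The functions $\psi(\cdot/w)$ and $\omega_w$ vanish there, together with their derivatives. Replacing the unrevealed vectors by zero therefore changes no $Y$, $\gamma$ or $\omega$ term, and none of their gradients. In particular, both runs find the same target.

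An unrevealed vector can now enter the answer only through a sum $\Phi_{s',b'}$ whose block is not open. Such a sum has two possible coefficients.

- The coefficient $\beta\chi(Y_{s'})$ is zero at $x$, because the block is not open.
- The coefficient $\beta\gamma_{s'}\chi(Y_{s',b'-1})$ is positive at $x$ only if there is a target $(s,b)$ with $s'=s$ and $b'\le b$. Blocks with $b'<b$ are open, by the proof of Lemma 8. For $b'=b$, the oracle has replaced the sum by a term that uses only the revealed vector $u_{s,b,j}$.

A nonnegative differentiable coefficient that vanishes at $x$ also has zero gradient there. The two answers are therefore equal.

**Lucky points are unlikely.** In the simulation, condition on the seed and on all indices $j$. Each query is determined by the vectors in the client's copy. These vectors can be listed so that the identity of each one is determined by the values of those before it.

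By rotation invariance, each remaining vector is conditionally uniform on the unit sphere of its subspace, orthogonal to the revealed vectors of its own frame. That sphere spans a space of dimension at least $\lfloor d/2\rfloor-J(m+1)q\ge d/4$. The same reasoning applies to outputs.

A uniform unit vector $u$ in $\mathbb R^p$ satisfies $\Pr[|\langle u,y\rangle|>\epsilon]\le2e^{-p\epsilon^2/2}$ for every $\|y\|\le1$ (Ball, 1997, Lemma 2.2). Let $\mathcal B_i$ be the event that some query of any client, or the output of client $i$, is lucky. Since $\bar r^2\le C\kappa q$, the assumption on $d$ gives

$$\Pr[\mathcal B_i]\le2(Q+1)\,\kappa q\,\exp\Big(-\frac{d\tau^2}{32\bar r^2}\Big)\le\frac14.$$

**Bounding the error.** Suppose $\mathcal B_i$ does not occur and the group of client $i$ has $e_k+1\le J/2$. Then the true output of client $i$ equals its simulated output. By Lemmas 8 and 6, its gap is at least $A/12$. The expected fraction of such clients is at least $\frac12-\frac14$. This proves the bound on average over the frames, and hence for some fixed frames. ∎

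### A.4 Choosing the parameters

Let $c_1\le1/2$ be a sufficiently small constant. The constants $C$ in the theorems are chosen after $c_1$. For a final scale $E$, set

$$q=1+\Big\lfloor\frac{\sigma^2}{C_2\mu E}\Big\rfloor\ge\max\Big\{1,\frac{\sigma^2}{C_2\mu E}\Big\}.$$

By Lemma 7, the variance is at most $\sigma^2$ at every scale up to $E$. We use the implication

$$E\le c_1\mathcal T(\varepsilon,\sigma^2)\quad\Longrightarrow\quad\frac E{\varepsilon q}\le2C_2c_1\kappa.\tag{8}$$

Indeed, the premise gives $E\le2c_1\kappa\varepsilon$ or $E^2\le4c_1^2\kappa\varepsilon\sigma^2/\mu$. In the first case, use $q\ge1$. In the second, use $q\ge\sigma^2/(C_2\mu E)$.

In both proofs below, $\kappa q\le\Lambda/c_1$. The dimension assumed in the theorem therefore suffices for Lemma 9.

**Proof of Theorem 1, part 2.** Let $E=c_1\mathcal F_n$, which is at least $2\theta\Delta$ by assumption. Set

$$J=\Big\lceil\frac E{\theta\Delta}\Big\rceil,\qquad m+1=\Big\lfloor\frac\kappa{C_0J}\Big\rfloor.$$

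Then $2\le J\le2E/(\theta\Delta)\le2c_1\kappa$. For small $c_1$, we have $\kappa/(C_0J)\ge2$. Hence (7) holds, $m\ge1$, and

$$m\ge\frac\kappa{3C_0J}\ge\frac{\kappa\theta\Delta}{6C_0E}.$$

Give each client its function $F_E$, and place the representations at pairwise distance $\Delta$. Since $E/J\le\theta\Delta$, Lemma 7 verifies Assumption 1 and the claims about the minimizer and the initial gaps.

Applying (8) with $\varepsilon=\theta\Delta/n$ gives

$$\frac nq\le\frac{2C_2c_1\kappa\theta\Delta}E\le12C_0C_2c_1m\le\frac m8.$$

By Lemma 8(4), $e_1=0$, so $e_1+1\le J/2$. After rescaling, Lemma 9 gives expected error at least $E/48$. ∎

**Proof of Theorem 2, part 2.** Let $E=c_1\mathcal E$, which is at least $\theta\delta$ by assumption. We choose $m\in\{0,1\}$ below and set $J=\lfloor\kappa/(C_0(m+1))\rfloor$. For $\kappa\ge8C_0$, condition (7) holds and $J\ge\max\{4,\kappa/(4C_0)\}$.

Let $T_0=\lceil C_3E/(\theta\delta)\rceil$. For small $c_1$, we have $T_0\le2C_3E/(\theta\delta)\le\mathcal E/(\theta\delta)\le T$. At event $t$, give each client its function $F_{E_t}$, where

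$$E_t=E\cdot\max\{0,\,t-T+T_0\}/T_0.$$

Represent client $i$ at event $t$ by the pair $(i,t)$, with distance $\delta|t-t'|+\rho_0(i,i')$. Here $\rho_0$ is $0$ for the same client, $\Delta$ for different clients in one group, and $\Delta+2E/\theta$ across groups. Points at distance zero are identified. The representations are independent of the frames. By Lemma 7, Assumption 1 holds provided that $m=0$ or $E/J\le\theta\Delta$.

Events with $E_t=0$ reveal nothing about the frames. Put $\varepsilon=\theta\delta/R$. The remaining events contain $W=T_0R\le2C_3E/\varepsilon$ rounds and at most $WMH\le Q$ queries. Since $E\le c_1\mathcal T(\varepsilon/H,\sigma^2)$, (8) gives

$$WH/q\le4C_2C_3c_1\kappa.\tag{9}$$

We also have $E\le c_1\mathcal E_{\rm pool}$. So $E$ is at most $3c_1$ times one of the three terms of $\mathcal E_{\rm pool}$.

*Case 1: $E\le3c_1\kappa\theta\Delta$.* Take $m=1$. Then $E/J\le12C_0c_1\theta\Delta\le\theta\Delta$. Lemma 8(3) and (9) give $e_k\le32C_2C_3c_1\kappa$ for every group.

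*Case 2: $E\le3c_1\kappa\varepsilon$.* Take $m=0$. Then $W\le6C_3c_1\kappa$. Lemma 8(2) and (9) give $e_k\le44C_2C_3c_1\kappa$ for every group.

*Case 3: $E^2\le9c_1^2\kappa\varepsilon\sigma^2/(\mu HB)$.* Take $m=0$. By Lemma 8(1),

$$\frac1K\sum_ke_k\le\frac{8WHB}q\le\frac{16C_2C_3\,\mu E^2HB}{\varepsilon\sigma^2}\le144C_2C_3c_1^2\kappa.$$

At least half of the groups have $e_k$ at most twice this bound.

For small $c_1$, each case gives $e_k\le J/4$, and hence $e_k+1\le J/2$, for at least half of the groups. After rescaling, Lemma 9 gives $\mathbb E\,\mathrm{Err}_T\ge E/48$. The claims about minimizers follow from $E_0=0$ and Lemma 7(1). ∎

## B Proof of the upper bounds

We start with two known facts. The gradient bound in the second is from Li et al.

**Lemma 10.** *Let $f$ and $\tilde f$ satisfy Assumption 1(a), with gaps $g$ and $\tilde g$.*

1. *If $G$ has mean $\nabla f(x)+\zeta$ and variance at most $V$, and $\eta\le1/L$, then*
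$$\mathbb E\,g(x-\eta G)\le(1-\eta\mu)\,g(x)+\eta\mu\Big(\frac{\|\zeta\|^2}{2\mu}+\frac{\kappa\eta V}2\Big).$$
2. *If $|f-\tilde f|\le\varepsilon$ everywhere, then $|g-\tilde g|\le2\varepsilon$ and $\|\nabla f-\nabla\tilde f\|^2\le8L\varepsilon$ everywhere.*

*Proof.* Smoothness and $\eta\le1/L$ give

$$
\begin{aligned}
\mathbb Ef(x-\eta G)&\le f(x)-\eta\langle\nabla f(x),\nabla f(x)+\zeta\rangle+\frac\eta2\|\nabla f(x)+\zeta\|^2+\frac{L\eta^2V}2\\
&=f(x)-\frac\eta2\|\nabla f(x)\|^2+\frac\eta2\|\zeta\|^2+\frac{L\eta^2V}2.
\end{aligned}
$$

The PL condition then gives part 1. For part 2, the two minimum values differ by at most $\varepsilon$. The function $f-\tilde f+\varepsilon$ is $2L$-smooth with values in $[0,2\varepsilon]$, so its squared gradient norm is at most $4L\cdot2\varepsilon$. ∎

We also use two elementary bounds. For every integer $\nu\ge1$,

$$\sum_{p\ge1}(1-\eta\mu)^{p\nu}\le\frac1{\eta\mu\nu}.\tag{10}$$

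For $\eta=\min\{1/L,\sqrt{\varepsilon/(LV)}\}$, read as $1/L$ when $V=0$,

$$\frac\varepsilon{\eta\mu}+\kappa\eta V\le2\,\mathcal T(\varepsilon,V).\tag{11}$$

**Proof of Theorem 1, part 1.** Pass one model from client to client, and let each client make $n$ SGD steps. At the end, give the model to all clients.

First measure the gap in the objective of the current client. By Lemma 10, a handover adds at most $2\theta\Delta$. By (10), the expected gap at the end of a client's turn has limit superior at most $2\theta\Delta/(\eta\mu n)+\kappa\eta\sigma^2/2$. By (11), a suitable step size makes this at most $4\mathcal T(\theta\Delta/n,\sigma^2)$.

Alternatively, measure the gap in the objective of the first client. Every step has squared bias at most $8L\theta\Delta$. The limit superior is then at most $4\kappa\theta\Delta+\kappa\eta\sigma^2/2$, which is at most $5\kappa\theta\Delta$ for small $\eta$.

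In either case, every other client's gap is larger by at most $2\theta\Delta$. Choose the better step size, and run until the geometrically decaying contribution of the initial gap is at most $\theta\Delta$. ∎

**Proof of Theorem 2, part 1.** After re-clustering, every client is within $\Delta$ of its leader (Gonzalez, 1985). Otherwise, farthest-first traversal would give $K+1$ points at pairwise distance above $\Delta$, contradicting Assumption 1(e).

Note that $\Delta\le U\delta\le\Delta+\delta$. Until the next re-clustering, a client stays within $\Delta+2(U-1)\delta\le3\Delta$ of its leader. At the next re-clustering, it is within $\Delta+2U\delta\le3U\delta$ of its old leader.

Let $l_k$ and $x_k$ be the leader and model of cluster $C_k$, and define

$$\Pi=\sum_k\frac{|C_k|}N\,\mathbb E\,\mathrm{gap}_t^{(l_k)}(x_k).$$

The clusters depend only on the representations, so the weights are not random.

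**Bounding drift and re-clustering.** A drift event increases $\Pi$ by at most $2\theta\delta$. At a re-clustering, each client's old and new leaders are within $4U\delta$ of each other. A new cluster copies the model of each member with probability $1/|C_k|$, so every client's old model receives weight $1/N$. Hence re-clustering increases $\Pi$ by at most $8\theta U\delta$.

**Bounding training.** In solo mode, there are $\nu=RH$ steps per event. They have no bias for the leader's objective, and we set $V=\sigma^2$.

In pooled mode, there are $\nu=R$ steps per event, and we set $V=\sigma^2/(HB)$. By Lemma 10(2), the squared bias is at most $24L\theta\Delta$. Since $M\le N$, the weighted variance is at most

$$\sum_k\frac{|C_k|}N\cdot\frac{\sigma^2}{H\min\{B,|C_k|\}}\le\frac{\sigma^2}H\Big(\frac1B+\frac KN\Big)\le2V.$$

Thus each step replaces $\Pi$ by at most $(1-\eta\mu)\Pi+\eta\mu\xi$. Here $\xi=\kappa\eta V$ in solo mode, and $\xi=12\kappa\theta\Delta+\kappa\eta V$ in pooled mode.

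**Combining the bounds.** Let $\alpha=(1-\eta\mu)^\nu$. By (10), at the end of event $t$,

$$
\begin{aligned}
\Pi&\le\alpha^{t+1}\Pi_{\rm init}+\xi+2\theta\delta\sum_{p\ge1}\alpha^p+8\theta U\delta\sum_{p\ge0}\alpha^{pU}\\
&\le\alpha^{t+1}\Pi_{\rm init}+\xi+\frac{10\theta\delta}{\eta\mu\nu}+8\theta(\Delta+\delta).
\end{aligned}
$$

Lemma 10(2) gives $\mathbb E\,\mathrm{Err}_t\le\Pi+6\theta\Delta$ and $\Pi_{\rm init}\le\frac1N\sum_i\mathrm{gap}_0^{(i)}(0)+2\theta\Delta$.

Choose $\eta$ as in (11), with $\varepsilon=\theta\delta/\nu$. Then $\xi+10\theta\delta/(\eta\mu\nu)$ is at most $20\mathcal E_{\rm solo}$ in solo mode and at most $20\mathcal E_{\rm pool}$ in pooled mode. Since $\nu\ge R$, choosing the better mode proves the bound. ∎
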